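# The Limits of Population Monotonic Compensation in Cooperative Export under Minimum Quantity Commitments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Export consortia allow small and medium-sized enterprises (SMEs) to meet a minimum quantity commitment that none of them could meet alone. They often rely on "complementary" firms, which export at a loss in order to fill the commitment. Guardiola, Hezarkhani and Meca compensate these firms by taxing the profitable "essential" firms. We study how far such compensation can go under a population monotonic allocation scheme (PMAS), in which no member loses when another firm joins. When the proceeds go to firms of one common capacity, we characterize the taxes that a PMAS supports. With a single essential firm, this gives a min–max formula. If $k\ge1$ complementary firms have positive marginal contributions, a PMAS can always pay them $1/k$ of their best total core payoff, and this fraction cannot be improved. A loss persists in large consortia with an integer shortfall, finitely many coprime integer capacities, smooth cost distributions and sufficiently profitable essential firms. There, the core can asymptotically pay each capacity class its competitive rent. The most that a PMAS can pay a class is instead given by a monopsony problem, and it is strictly smaller for every class below the largest.

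## 1 Introduction

Export licenses for agri-food products often carry a minimum quantity commitment (MQC), with a penalty on every unit that is not delivered. SMEs can respond by holding a license jointly. If the efficient members cannot fill the commitment, they may recruit firms whose own exports lose money, because those losses are smaller than the penalty they avert. The consortium must then decide what to pay these recruits.

Guardiola, Hezarkhani and Meca (2024), henceforth GHM, model this situation as a cooperative export game. Their Non-essential Exporter Altruistic (NEA) rule lies in the core but gives the complementary firms no profit. They therefore propose two taxes on the essential firms and find intervals of rates that preserve stability. These intervals are only sufficient conditions. Their first suggestion for further research is to study the allocations attainable through a PMAS, an acronym we read in the standard sense of Sprumont (1990). A PMAS is a sharing agreement for every possible membership, under which no incumbent loses from an admission.

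We ask how much compensation any such agreement can deliver, taking the core as the benchmark. We obtain three answers.

First, suppose that the tax proceeds go to firms of a common capacity, while all other firms are arbitrary. We give a necessary and sufficient condition for a tax to be supported by a PMAS. Whenever the condition holds, it is enough to offer the recipients one common fee.

Second, we find the exact worst case. If $k\ge 1$ complementary firms have positive marginal contributions, a PMAS can pay them at least $1/k$ of their best total core payoff. In our example the core can give them the entire surplus, and no PMAS gives them more than $1/k$ of it.

Third, we show that the loss survives when every complementary firm is negligible. We consider large consortia with integer data, finitely many capacities, smooth cost distributions and sufficiently profitable essential firms, as specified in (A1)–(A3) below. The best core payoff of a capacity class converges to its competitive rent. Its best PMAS payoff converges to the value of an explicit monopsony problem. The best totals under the two concepts agree in the limit if and only if all complementary firms have the same capacity. For two capacities, $1$ and $\bar q$, we also determine the limit of the best total under a PMAS.

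Section 2 reviews related work, and Sections 3 and 4 give the definitions and the model. Section 5 treats finite consortia and Section 6 treats large ones. Section 7 contains numerical examples, and Section 8 concludes. All proofs are in the Appendix.

## 2 Literature Review

The closest work is GHM. Guardiola, Meca and Puerto (2023) address a similar question in distribution chains, where they modify an altruistic core allocation so that suppliers are rewarded. Both papers construct particular stable rules. Our upper bounds apply to every population monotonic rule, and we match them with constructions.

Sprumont (1990) shows that all core allocations of a convex game extend to a PMAS. The same is true in total clan games (Voorneveld, Tijs and Grahn, 2002) and in assignment games that admit a PMAS (Solymosi, 2022). Solymosi also gives a four-player veto game with a core allocation that does not extend. Immorlica, Mahdian and Mirrokni (2008) bound the fraction of cost that population monotonic schemes can recover in combinatorial games. In export games a PMAS always exists, so the quantity we bound is the payoff of a given group.

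Several of our tools have familiar origins. Proposition 1 adapts the usual description of the core of a package auction, and our upper bounds exploit the fact that Vickrey revenue can fall when bidders are added (Ausubel and Milgrom, 2002). Our schemes follow the idea of monotone path solutions (Thomson and Myerson, 1980), and extend the proportional schemes of average monotonic games (Izquierdo and Rafels, 2001). The limit of the core is in the spirit of Debreu and Scarf (1963). Pricing by a knapsack value function comes from integer programming duality (Wolsey, 1981). To our knowledge, the characterization, the tight ratio and the monopsony limit are new.

## 3 Preliminaries on cooperative game theory

Let $(N,v)$ be a TU-game with $v\ge0$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. The core consists of the vectors with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S\subseteq N$. The marginal contribution of $j\in S$ is $M_j(S)=v(S)-v(S\setminus\{j\})$.

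A **PMAS** is a family of vectors $x^S\in\mathbb R^S$, one for each coalition, such that
$$x^S(S)=v(S)\qquad\text{and}\qquad x_i^S\le x_i^T\quad\text{whenever } i\in S\subseteq T .$$
Its entries are nonnegative because $x^S_i\ge v(\{i\})$. An allocation is **attainable** if it equals $x^N$ for some PMAS. Attainable allocations belong to the core. For a group $J\subseteq N$ we compare
$$\Gamma_{\rm core}(J)=\max\{x(J):x\text{ in the core}\},\qquad \Gamma_{\rm pm}(J)=\max\{x(J):x\text{ attainable}\}.$$

## 4 Model

We use the model of GHM. The MQC is $\underline m$, the unit revenue is $p$, and the unit under-supply penalty is $r$. Firm $i$ has capacity $0<Q_i<\underline m$, fixed cost $c_i\ge0$ and margin $\Delta_i=pQ_i-c_i$. At an optimum, exporters ship their full capacity and no over-supply penalty is paid. The **cooperative export game** (CE-game) is therefore
$$v(S)=\max\Big\{0,\ \max_{R\subseteq S}\Pi(R)\Big\},\qquad \Pi(R)=\Delta(R)-r\big(\underline m-Q(R)\big)^+ .$$

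The **essential** firms form the set $E=\{i:\Delta_i\ge0\}$, and we assume $\Delta(E)>0$. Every other firm $j$ has a **loss** $b_j=-\Delta_j>0$. It is **complementary** if $b_j\le rQ_j$, and $C$ denotes the set of such firms. The remaining firms are null players, so we discard them and take $N=E\cup C$. The game is monotone, and $v(N)\le\Delta(E)$.

The NEA rule divides $v(N)$ among the essential firms in proportion to their margins. GHM's bounds on the tax rate are minima of normalized NEA excesses over the proper coalitions that contain an essential firm. If some complementary firm $j$ does not export, then $N\setminus\{j\}$ has zero excess and both bounds equal zero. The exact limits imposed by the core are as follows.

**Proposition 1.** *A vector $y\in\mathbb R^C_+$ is the restriction of a core allocation if and only if*
$$y(T)\le v(N)-v(N\setminus T)\qquad\text{for all }T\subseteq C.$$
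*In that case, dividing $v(N)-y(C)$ among the essential firms in proportion to their margins gives a core allocation.*

Thus a proportional tax, with a suitable rate and suitable weights, reaches every compensation vector that the core permits.

## 5 Population monotonic compensation policies

### 5.1 Recipients with a common capacity

We start with an upper bound. It holds because the firms outside $J$ must keep whatever they receive in a smaller coalition.

**Lemma 1.** *For all $J,S\subseteq N$,*
$$\Gamma_{\rm pm}(J)\le v(N)-v(S)+\sum_{j\in J\cap S}M_j(S).$$

To construct schemes, we raise a vector of promised payoffs along a fixed path and let each coalition stop when its profit is exhausted. For $g\in\mathbb R_+^N$, put $\Pi_g(R)=\Pi(R)-g(R)$ and call firm $i$ **paid** if $g_i>0$.

**Definition 1.** An **obstruction** for $g$ is a pair $(R,j)$, where $j\notin R$ is paid and $\Pi_g(R)>0$, such that $R$ maximizes $\Pi_g$ over the subsets of $R\cup\{j\}$ and has the most paid firms among these maximizers.

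In words, an obstruction is a group that can more than honor its promises, but would be worse off if it had to use one more paid firm.

**Lemma 2.** *Let $(g^t)_{0\le t\le1}$ be a continuous, coordinatewise nondecreasing path with $g^0=0$ and $g^1(N)=v(N)$. If no $g^t$ has an obstruction, then $g^1$ is attainable. Moreover, an essential firm $j$ with $g_j\le\Delta_j$ is never the second entry of an obstruction for $g$.*

Applying the lemma to a straight line shows that the NEA allocation is attainable. The next theorem determines how far it can be taxed in favor of one capacity class.

**Theorem 1.** *Let $J\subseteq C$ be a nonempty set of firms with a common capacity. Let $z\in\mathbb R^E$ satisfy $0\le z_i\le\Delta_i$ for all $i\in E$, and $z(E)\le v(N)$. The following are equivalent.*

**(A)** *Some attainable allocation gives $z$ to the essential firms and the remainder $v(N)-z(E)$ to $J$.*

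**(B)** *For every $S\subseteq N$, $\ z(S\cap E)\ge v(S)-\sum_{j\in J\cap S}M_j(S)$.*

*When they hold, the allocation can be chosen so that each $j\in J$ receives $(w-b_j)^+$, for a common fee $w$.*

The right-hand side of (B) is what remains of $v(S)$ after each recipient takes its marginal contribution. Nonnegative after-tax payoffs under either of GHM's policies satisfy the hypotheses on $z$. Hence (B) gives the exact range of rates for both policies when the proceeds may be divided freely within $J$.

**Corollary 1.** **(i)** *If there is one essential firm and the firms in $J\subseteq C$ have a common capacity, then*
$$\Gamma_{\rm pm}(J)=\min_{S\subseteq N}\Big\{v(N)-v(S)+\sum_{j\in J\cap S}M_j(S)\Big\}.$$

**(ii)** *In every CE-game, $\Gamma_{\rm pm}(\{j\})=\Gamma_{\rm core}(\{j\})=M_j(N)$ for each $j\in C$.*

### 5.2 The worst case

By part (ii), population monotonicity does not lower the best payoff of a single complementary firm. It can, however, hold the whole group to the amount that one member could obtain.

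**Theorem 2.** *Suppose that exactly $k\ge1$ complementary firms have $M_j(N)>0$. Then*
$$\Gamma_{\rm pm}(C)\ge\Gamma_{\rm core}(C)/k .$$
*For every $k\ge 1$ there is such a game, with $k+4$ players, in which $v(N)=\Gamma_{\rm core}(C)=k$ and $\Gamma_{\rm pm}(C)=1$.*

The example uses firms that are large relative to the MQC. One might therefore expect the gap to vanish when all complementary firms are small. The next section shows that it does not.

## 6 Large Export Consortia

Consider a sequence of CE-games indexed by a scale parameter $n$, which we usually suppress. The penalty $r\ge1$ is fixed. The capacities of the complementary firms belong to a fixed finite set $\mathcal Q$ of positive integers, with greatest common divisor $1$ and largest element $\bar q$. Each such firm has a **unit loss** $u_j=b_j/Q_j\in(0,1]$. Let $C_q$ be the class of complementary firms with capacity $q$. We assume this setting together with the following conditions.

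**(A1)** For all $q\in\mathcal Q$ and $u\in[0,1]$, we have $\frac1nQ(\{j\in C_q:u_j\le u\})\to F_q(u)$. Each $F_q$ has a continuous positive derivative on $[0,1]$.

**(A2)** The shortfall $d_n=\underline m-Q(E)$ is an integer, and $d_n/n\to d$ with $0<d<\sum_qF_q(1)$.

**(A3)** $\liminf\Delta(E)/n>\lambda d$, where the **competitive price** $\lambda\in(0,1)$ solves $\sum_qF_q(\lambda)=d$.

Condition (A1) holds almost surely when $n$ complementary firms are drawn independently from a fixed distribution with a continuous positive density in each class. Condition (A3) says that the essential firms can afford to buy the shortfall at the competitive price. Their number is unrestricted.

At a price $t$ per unit, class $q$ earns the rent
$$H_q(t)=\int_0^t(t-u)\,dF_q(u).$$
The least total loss at which the shortfall can be covered is $L^*=\sum_s\int_0^\lambda u\,dF_s(u)$. Note that $L^*+\sum_qH_q(\lambda)=\lambda d$.

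The shortfall can also be covered by using a different cutoff $\theta_s$ in each class. The feasible cutoffs form the set
$$\Theta=\Big\{\theta\in[0,1]^{\mathcal Q}:\sum_sF_s(\theta_s)=d\Big\}.$$
For $\theta\in[0,1]^{\mathcal Q}$, define the **displacement price**
$$P_q(\theta)=\frac1q\max_{\kappa\in\mathbb Z_+^{\mathcal Q}}\Big\{\sum_s\kappa_s s\,\theta_s-r\Big(\sum_s\kappa_s s-q\Big)^+\Big\}.$$
This is the largest saving per unit that $q$ spare units allow, when they are used to release exporters at the cutoffs. Finally, put
$$B_q(\theta)=P_q(\theta)F_q(\theta_q)+\sum_{s\ne q}\int_0^{\theta_s}u\,dF_s(u),\qquad A_q=\min_{\theta\in\Theta}B_q(\theta)-L^* .$$

**Theorem 3.** *Under (A1)–(A3), the following hold for each $q\in\mathcal Q$.*

**(i)** $\Gamma_{\rm core}(C_q)/n\to H_q(\lambda)$, *and* $\Gamma_{\rm core}(C)/n\to\sum_sH_s(\lambda)$.

**(ii)** $\Gamma_{\rm pm}(C_q)/n\to A_q$.

**(iii)** $0<A_q\le H_q(\lambda)$, *and the second inequality is strict if $q<\bar q$.*

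*Consequently, $\Gamma_{\rm pm}(C)/\Gamma_{\rm core}(C)$ tends to $1$ if $|\mathcal Q|=1$, and has upper limit strictly below $1$ otherwise.*

The formula is simplest for the smallest capacity $q$ when $r\ge q+1$. Any $\kappa$ of total size above $q$ then has nonpositive value, so $P_q(\theta)=\theta_q$ and
$$L^*+A_q=\min_{\theta\in\Theta}\Big\{\theta_qF_q(\theta_q)+\sum_{s\neq q}\int_0^{\theta_s}u\,dF_s(u)\Big\}.\tag{1}$$
The right-hand side is the bill of a monopsonist who posts a price to the smallest firms and obtains the remainder at cost. Although the grand coalition exports efficiently, every PMAS must leave the other members at least what this monopsonist would earn.

To see why, remove from the consortium the smallest firms whose unit losses exceed $\lambda-\varepsilon$, and cover the gap with larger firms. This costs only $O(\varepsilon^2n)$. Now choose the membership so that exactly one small firm is spare. That single spare firm lowers the marginal contributions of all remaining small firms, by a total of order $\varepsilon n$. Population monotonicity carries the resulting transfer back to the grand coalition.

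When the capacities are $1$ and $\bar q$, the bounds for the two classes can be reached simultaneously.

**Theorem 4.** *Under (A1)–(A3), if $\mathcal Q=\{1,\bar q\}$ with $\bar q\ge2$, then*
$$\Gamma_{\rm pm}(C)/n\to A_1+H_{\bar q}(\lambda).$$

## 7 Numerical Examples

**Example 1.** Example 3 of GHM has capacities $(10,15,15,30)$, margins $(59,65,65,-20)$, $\underline m=50$ and $r=5$. Here $v(N)=169$ and $v(\{1,2,3\})=139$. Their two policies give firm 4 payoffs of $9.35$ and $9.05$, and the nucleolus gives it $17.5$. By Corollary 1(ii), the exact limit is $30$. It is reached by a PMAS that ends at the proportional tax with rate $30/169$.

**Example 2.** Let $\mathcal Q=\{1,2\}$, $r\ge2$ and $d\le1/2$. Take uniform losses, $F_1(u)=\alpha u$ and $F_2(u)=(1-\alpha)u$, with $0<\alpha<1$. Then $\lambda=d$ and $L^*=d^2/2$. Problem (1) minimizes $\alpha\theta_1^2+(1-\alpha)\theta_2^2/2$ subject to $\alpha\theta_1+(1-\alpha)\theta_2=d$. Its solution is $\theta_1=d/(2-\alpha)$ and $\theta_2=2\theta_1$. Hence
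$$\frac{\Gamma_{\rm pm}(C_1)}{\Gamma_{\rm core}(C_1)}\to\frac1{2-\alpha},\qquad \frac{\Gamma_{\rm pm}(C)}{\Gamma_{\rm core}(C)}\to1-\frac{\alpha(1-\alpha)}{2-\alpha}.$$
The second limit is smallest at $\alpha=2-\sqrt2$, where it equals $2\sqrt2-2$.

| Capacity share $\alpha$ of small firms | 0.1 | 0.25 | 0.5 | $2-\sqrt2$ | 0.9 |
|---|---|---|---|---|---|
| Small firms | 0.526 | 0.571 | 0.667 | 0.707 | 0.909 |
| All complementary firms | 0.953 | 0.893 | 0.833 | 0.828 | 0.918 |

*Table 1: Limiting fraction of the best core payoff that a PMAS can deliver in Example 2.*

**Example 3.** Let $\mathcal Q=\{1,2\}$, $r\ge2$, $d=3/2$ and $0<\varepsilon<1/2$. Choose distributions with $F_1(1)=F_2(1)=1$, $F_1(\varepsilon)\ge1-\varepsilon$ and $F_2(1-\varepsilon)\le\varepsilon$. Then $\lambda>1-\varepsilon$, so $H_1(\lambda)\ge(1-\varepsilon)(1-2\varepsilon)$ and $H_2(\lambda)\le2\varepsilon$. Taking $\theta_1=\varepsilon$ in (1) replaces at most $\varepsilon$ units of capacity and leaves a rent of at most $\varepsilon$, so $A_1\le2\varepsilon$. By Theorems 3 and 4,
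$$\lim_n\frac{\Gamma_{\rm pm}(C)}{\Gamma_{\rm core}(C)}\le\frac{4\varepsilon}{(1-\varepsilon)(1-2\varepsilon)} .$$
Thus no positive fraction can be guaranteed independently of the cost distributions, even in large consortia with capacities $1$ and $2$.

## 8 Conclusions

Complementary exporters can sometimes be paid considerably more than GHM's tax intervals allow. If payments must also be population monotonic, differences in capacity set a limit that the core does not detect. The resulting loss is a factor of $k$ in the worst case. In large consortia satisfying (A1)–(A3), the limit for each capacity class is given by a monopsony problem.

We have not determined the best total compensation for a general set of capacities. Theorem 3 places it asymptotically between $n\max_qA_q$ and $n\sum_qA_q$, and our results settle it only for $\mathcal Q=\{1\}$ and $\mathcal Q=\{1,\bar q\}$. Continuously distributed capacities are a second direction for future research.

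## Appendix - Proofs

**Proof of Proposition 1.** Necessity is the core inequality for $N\setminus T$. Conversely, the condition for $T=C$ gives $0\le v(N)-y(C)\le\Delta(E)$. The proposed allocation $x$ therefore satisfies $0\le x_i\le\Delta_i$ on $E$.

Coalitions with $v(S)=0$ are satisfied because $x\geq0$. If $v(S)>0$, adding $E\setminus S$ to an optimal exporter set gives $v(S\cup E)\ge v(S)+\Delta(E\setminus S)$. The condition for $T=C\setminus S$ gives $x(S\cup E)\ge v(S\cup E)$. Hence
$$x(S)\ge v(S\cup E)-\Delta(E\setminus S)\ge v(S).\qquad\square$$

**Proof of Lemma 1.** In a PMAS we have $x^S(S\setminus\{j\})\ge v(S\setminus\{j\})$, so $x_j^S\le M_j(S)$. By monotonicity and nonnegativity,
$$x^N(N\setminus J)\ge x^S(S\setminus J)\ge v(S)-\sum_{j\in J\cap S}M_j(S).$$
Subtracting from $v(N)$ gives the claim. $\square$

**Proof of Lemma 2.** Fix $g=g^t$. We first show that
$$v(S)>g(S)\ \text{ and }\ S\subseteq T\quad\Longrightarrow\quad v(T)>g(T).\tag{2}$$
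Since $v(S)>0$, some $R_0\subseteq S$ has $\Pi(R_0)=v(S)$, and then $\Pi_g(R_0)>0$. Choose $R\subseteq T$ to maximize $\Pi_g$ and, subject to this, the number of paid firms. Any paid $j\in T\setminus R$ would make $(R,j)$ an obstruction. Thus $g(R)=g(T)$, and $v(T)\ge\Pi(R)>g(T)$. This proves (2).

Because $g^1(N)=v(N)$, (2) implies $g^1(S)\ge v(S)$ for every $S$. Let $t_S$ be the least $t$ with $g^t(S)\ge v(S)$. By continuity and $g^0=0$, equality holds at $t_S$. If $S\subseteq T$, then (2) at time $t_T$ shows that $t_S\le t_T$. Hence $x_i^S=g_i^{t_S}$ defines a PMAS. Finally, $g^{t_N}\le g^1$ and the two vectors have the same sum, so $x^N=g^1$.

For the last assertion, adding a paid essential firm $j$ to $R$ changes $\Pi_g$ by at least $\Delta_j-g_j\ge0$ and increases the number of paid firms. $\square$

**Proof of Theorem 1.** (A) ⇒ (B). Firms outside $E\cup J$ receive zero in $N$, and hence in every coalition. Therefore
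$$v(S)=x^S(S\cap E)+x^S(S\cap J)\le z(S\cap E)+\sum_{j\in J\cap S}M_j(S).$$

(B) ⇒ (A). We use a path with two phases. First raise the payoffs of the essential firms linearly from $0$ to $z$. Then give each $j\in J$ the amount $(w-b_j)^+$, and raise $w$ from $0$ until the total is $v(N)$. By Lemma 2, it suffices to exclude an obstruction $(R,j)$ with $j\in J$ during the second phase.

Suppose there is one. Since $j$ is paid, $b_j+g_j=w$. If some $i\in J\cap R$ were unpaid, then $b_i\ge w$. Replacing $i$ by $j$ would preserve capacity, change $\Pi_g$ by $b_i-w\ge0$ and add a paid firm, which is impossible.

Put $S=R\cup\{j\}$, $e=\Pi_g(R)>0$ and $\ell=|J\cap S|\geq1$. All firms $i\in J\cap S$ have the same capacity and satisfy $b_i+g_i=w$. Thus $\Pi_g(S\setminus\{i\})=e$ for each of them, which gives
$$v(S\setminus\{i\})\ge e+g(S)-g_i .$$
Since $R$ maximizes $\Pi_g$ over the subsets of $S$, we also have $v(S)\le e+g(S)$. Consequently,
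$$v(S)-\sum_{i\in J\cap S}M_i(S)=\sum_{i\in J\cap S}v(S\setminus\{i\})-(\ell-1)v(S)\ge e+g(S)-g(J\cap S).$$
The last expression equals $e+z(S\cap E)$, contradicting (B). $\square$

**Proof of Corollary 1.** (i) The case $J=\emptyset$ is trivial, and Lemma 1 gives the upper bound. For the lower bound, give the essential firm
$$z=\max_S\Big\{v(S)-\sum_{j\in J\cap S}M_j(S)\Big\}.$$
Then $0\le z\le v(N)\le\Delta(E)$, and Theorem 1 applies.

(ii) Every core allocation satisfies $x_j\le M_j(N)$. Take $J=\{j\}$ and $z_i=\Delta_i\,v(N\setminus\{j\})/\Delta(E)$. Condition (B) reads $z(S\cap E)\ge v(S\setminus\{j\})$. It follows from Proposition 1, applied with $y=0$ to the subgame on $N\setminus\{j\}$. Theorem 1 then gives $j$ the payoff $M_j(N)$. $\square$

**Proof of Theorem 2.** By Corollary 1(ii),
$$\Gamma_{\rm core}(C)\le\sum_{j\in C}M_j(N)\le k\max_{j\in C}M_j(N)\le k\,\Gamma_{\rm pm}(C).$$

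For tightness, take $\underline m=2k+2$, $r=2$, $p=4k$ and the following firms. Their fixed costs $c_i=pQ_i-\Delta_i$ are nonnegative.

| Firms | Capacity | Margin |
|---|---|---|
| one essential firm | $1$ | $4k$ |
| a set $J$ of $k$ small firms | $1$ | $-1$ |
| two firms $a,a'$ | $k+1$ | $-2k$ |
| one firm $f$ | $k+2$ | $-2k-2$ |

Sets without the essential firm have nonpositive profit. Let $R$ contain the essential firm and $\ell$ small firms. There are four cases.

1. If $R$ contains none of $a,a',f$, then $\Pi(R)=\ell-2$.
2. If it contains exactly one of $a,a'$ and not $f$, then $\Pi(R)=\ell$.
3. If it contains $f$ and neither $a$ nor $a'$, then $\Pi(R)=\ell$ for $\ell\le k-1$, and $\Pi(R)=k-2$ for $\ell=k$.
4. If it contains at least two of $a,a',f$, then $\Pi(R)\le0$.

Thus $v(N)=k$, and giving $1$ to each small firm is a core allocation. Small firms have marginal contribution $1$ to $N$. The firms $a,a',f$ have marginal contribution $0$, so they receive nothing in the core.

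For $S=N\setminus\{a,a'\}$ we have $v(S)=v(S\setminus\{j\})=k-1$ for all $j\in J$. Lemma 1 gives $\Gamma_{\rm pm}(C)=\Gamma_{\rm pm}(J)\le1$, and the first part of the theorem gives equality. $\square$

**Proof of Theorem 3.** We begin with some consequences of the assumptions. By (A1), $|C|=O(n)$ and the scaled empirical distributions converge weakly. Every subinterval of $[0,1]$ of positive length contains the unit losses of order $n$ firms of each class.

If $D\subseteq C_s$ satisfies $Q(D)/n\to F_s(t)$, and $\varphi$ is continuous and nondecreasing, then
$$\liminf\frac1n\sum_{j\in D}Q_j\varphi(u_j)\ge\int_0^t\varphi\,dF_s.\tag{3}$$
Indeed, the sum is at least $\varphi(t)Q(D)-\sum_{j\in C_s}Q_j(\varphi(t)-\varphi(u_j))^+$.

In the definition of $P_q$, deleting one item from a vector $\kappa$ of total size at least $q+\bar q$ cannot lower its value, because $r\ge1$. The maximum is therefore taken over a fixed finite set. It follows that $P_q$ and $B_q$ are continuous and nondecreasing. Also, $\theta_q\le P_q(\theta)\le\max_s\theta_s$. Finally, fix integers $\beta_s$ with $\sum_s\beta_ss=1$.

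*Part (i).* Order $C$ by unit loss, and let $G$ be the shortest initial segment with $Q(G)\ge d_n$. Its largest unit loss $\lambda_n$ tends to $\lambda$. Put
$$h_j=Q_j(\lambda_n-u_j)^+,\qquad V=\Delta(E)-\lambda_nd_n+h(C).$$
Since $0\le\lambda_n\le r$, every $D\subseteq C$ satisfies
$$\Pi(E\cup D)\le\Delta(E)-\lambda_nd_n+\sum_{i\in D}Q_i(\lambda_n-u_i),\tag{4}$$
with equality if $Q(D)=d_n$. Adding essential firms never lowers $\Pi$, and $V-h(C)>0$ for large $n$ by (A3). Hence
$$v(N\setminus T)\le V-h(T)\qquad\text{for all }T\subseteq C.\tag{5}$$

Now let $|T|\le1$. The integer $\xi=d_n-Q(G\setminus T)$ satisfies $|\xi|\le\bar q$. Starting from $G\setminus T$, change the number of firms of class $s$ by $\beta_s\xi$, without using $T$. The resulting set has capacity exactly $d_n$.

Only boundedly many firms are added or deleted. For each small $\varepsilon>0$ and large $n$, the set $G$ contains order $n$ firms of each class with unit losses in $(\lambda-2\varepsilon,\lambda-\varepsilon)$, and omits order $n$ with unit losses in $(\lambda+\varepsilon,\lambda+2\varepsilon)$. The added and deleted firms can therefore be chosen with $|u_i-\lambda_n|=o(1)$, uniformly in $T$. Equality in (4) gives a sequence $\eta_n\to0$, with $\eta_n\geq0$, such that
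$$v(N\setminus T)\ge V-h(T)-\eta_n\qquad\text{for all }T\subseteq C\text{ with }|T|\le1.\tag{6}$$

By (5) and (6), $M_j(N)\le h_j+\eta_n$, which bounds every core payoff of $j$. Conversely, the vector $y_j=(h_j-\eta_n)^+$ satisfies
$$y(T)\le(h(T)-\eta_n)^+\le v(N)-v(N\setminus T)\qquad\text{for all }T\subseteq C.$$
It extends to a core allocation by Proposition 1. Since $h(C_q)/n\to H_q(\lambda)$, part (i) follows. We also obtain
$$\big(\Delta(E)-v(N)\big)/n\to L^*.\tag{7}$$

*Part (ii), upper bound.* Fix $\theta\in\Theta\cap(0,1)^{\mathcal Q}$. Let
$$k_s=\lfloor nF_s(\theta_s)/s\rfloor,\qquad \xi_n=d_n+q-\sum_ssk_s=o(n).$$
Let $D$ consist of the $k_s+\beta_s\xi_n$ cheapest firms of each class $s$, which is possible for large $n$. Then $Q(D)=d_n+q$, and the largest unit loss $\theta^n_s$ in $D\cap C_s$ tends to $\theta_s$.

The coalition $S=E\cup D$ has capacity $\underline m+q$. For each $U\subseteq D$,
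$$\Pi(S\setminus U)=\Delta(S)+b(U)-r(Q(U)-q)^+\le\Delta(S)+qP_q(\theta^n).$$
Hence $\Delta(S)\le v(S)\le(\Delta(S)+qP_q(\theta^n))^+$. For $j\in D\cap C_q$, the coalition $S\setminus\{j\}$ meets the MQC exactly, so $v(S\setminus\{j\})\ge(\Delta(S)+b_j)^+$. As $b_j\le qP_q(\theta^n)$, we conclude that
$$M_j(S)\le qP_q(\theta^n)-b_j .$$
Lemma 1 now gives
$$\Gamma_{\rm pm}(C_q)\le v(N)-\Delta(E)+b(D\setminus C_q)+P_q(\theta^n)\,Q(D\cap C_q).$$
By (7), the right-hand side divided by $n$ tends to $B_q(\theta)-L^*$.

In the coordinates $F_s(\theta_s)$, the set $\Theta$ is convex, and it contains the point with all cutoffs equal to $\lambda$. Thus $\Theta\cap(0,1)^{\mathcal Q}$ is dense in $\Theta$. By continuity of $B_q$, we get $\limsup\Gamma_{\rm pm}(C_q)/n\le A_q$.

*Part (iii).* Taking all cutoffs equal to $\lambda$ gives $A_q\le H_q(\lambda)$. For every $\theta\in\Theta$, the identity $\sum_s(F_s(\theta_s)-F_s(\lambda))=0$ yields
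$$B_q(\theta)-L^*=\sum_s\int_\lambda^{\theta_s}(u-\lambda)\,dF_s(u)+H_q(\theta_q)+\big(P_q(\theta)-\theta_q\big)F_q(\theta_q).\tag{8}$$
All terms are nonnegative. The first is positive unless all cutoffs equal $\lambda$, and in that case the second is positive. Compactness gives $A_q>0$.

Let $q<\bar q$. For small $\varepsilon>0$, put $\theta_s=\lambda-\varepsilon$ for $s\le q$ and $\theta_s=\lambda+\varepsilon'$ for $s>q$, where $\varepsilon'=O(\varepsilon)$ is chosen so that $\theta\in\Theta$. A vector $\kappa$ of total size at most $q$ has value at most $q(\lambda-\varepsilon)$. A vector of total size at least $q+1$ has value at most
$$q(\lambda+\varepsilon')-(r-\lambda-\varepsilon').$$
This is smaller than $q(\lambda-\varepsilon)$ for small $\varepsilon$, because $r>\lambda$. Thus $P_q(\theta)=\theta_q$, and (8) becomes
$$B_q(\theta)-L^*=O(\varepsilon^2)+H_q(\lambda-\varepsilon)=H_q(\lambda)-\varepsilon F_q(\lambda)+O(\varepsilon^2).$$
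Hence $A_q<H_q(\lambda)$.

*Part (ii), lower bound.* Fix $0<a<A_q$, and let $\hat\pi<\lambda$ solve $H_q(\hat\pi)=a$. Put $y_j=q(\hat\pi-u_j)^+$ on $C_q$ and $y_j=0$ on the rest of $C$. Define $\rho$ by
$$\rho\,\Delta(E)=\Delta(E)-v(N)+y(C).\tag{9}$$
By (7), $\rho\Delta(E)/n\to L^*+a\le\lambda d$. By (A3), $0\le\rho\le1$ for large $n$.

First raise the payoff of each essential firm linearly to $(1-\rho)\Delta_i$. Then give each $j\in C_q$ the amount $q(\pi-u_j)^+$, and raise $\pi$ from $0$ to $\hat\pi$. The final vector sums to $v(N)$. We show that, for large $n$, no point of this path has an obstruction.

Let $(R,j)$ be an obstruction for a point $g$ of the path. By Lemma 2, $j\in C$. Write $D=R\cap C$, and $\tilde b_i=b_i+g_i$ for $i\in C$. Then:

- **(O1)** $\tilde b(D)<\rho\Delta(E)$. This holds because $0<\Pi_g(R)\le\rho\Delta(E)-\tilde b(D)$.
- **(O2)** $Q(D)>d_n-Q_j$. Otherwise $Q(R)\le\underline m-Q_j$, and adding the paid firm $j$ would change $\Pi_g$ by $rQ_j-\tilde b_j\ge0$.
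- **(O3)** $\tilde b(U)-r(Q(U)-Q_j)^+\le\tilde b_j$ for all $U\subseteq D$. Otherwise, replacing $U$ by $j$ would increase $\Pi_g$.

Suppose that obstructions occur for infinitely many $n$, at prices $\pi_n$, so that $\tilde b_j=q\pi_n$. Pass to a subsequence along which $\pi_n\to\pi$ and $Q(D\cap C_s)/n\to F_s(\theta_s)$ for some $\theta\in[0,1]^{\mathcal Q}$.

By (O2), $\sum_sF_s(\theta_s)\ge d$. Thus $\theta$ dominates a point of $\Theta$, and $B_q(\theta)\ge L^*+A_q$.

Next, take a vector $\kappa$ attaining $P_q(\theta)$. We may assume that $\kappa_s=0$ whenever $\theta_s=0$. If $\theta_s>0$, then for each $\varepsilon>0$ the set $D$ contains order $n$ firms of class $s$ with unit loss above $\theta_s-\varepsilon$. Apply (O3) to a set containing $\kappa_s$ such firms of each class. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $P_q(\theta)\le\pi$.

Every $i\in C_q$ has $\tilde b_i\ge q\pi_n$. Using (3) for the other classes, we obtain
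$$\liminf\frac{\tilde b(D)}n\ge\pi F_q(\theta_q)+\sum_{s\ne q}\int_0^{\theta_s}u\,dF_s(u)\ge B_q(\theta)\ge L^*+A_q.\tag{10}$$
This contradicts (O1), since $\rho\Delta(E)/n\to L^*+a$.

By Lemma 2, the final vector is attainable for large $n$. It gives $C_q$ the total $an+o(n)$. Letting $a\uparrow A_q$ proves (ii).

For the last assertion of the theorem, if $|\mathcal Q|=1$ then $\Theta=\{\lambda\}$ and $A_q=H_q(\lambda)$. Otherwise, combine (i)–(iii) with $\Gamma_{\rm pm}(C)\le\sum_q\Gamma_{\rm pm}(C_q)$. $\square$

**Proof of Theorem 4.** The upper bound follows from Theorem 3 and the inequality $\Gamma_{\rm pm}(C)\le\Gamma_{\rm pm}(C_1)+\Gamma_{\rm core}(C_{\bar q})$.

For the lower bound, fix $0<a<A_1$, let $\hat\pi$ solve $H_1(\hat\pi)=a$, and fix $\mu\in(\hat\pi,\lambda)$. Put $y_j=(\hat\pi-u_j)^+$ on $C_1$ and $y_j=\bar q(\mu-u_j)^+$ on $C_{\bar q}$. Define $\rho$ by (9). Then
$$\rho\Delta(E)/n\to L^*+a+H_{\bar q}(\mu)\le\lambda d,\tag{11}$$
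so $0\le\rho\le1$ for large $n$.

We use a path with three phases. First raise the essential payoffs to $(1-\rho)\Delta_i$. Next raise the unit price of the large firms from $0$ to $\mu$. Finally raise the unit price of the small firms from $0$ to $\hat\pi$. Any obstruction $(R,j)$ has $j\in C$ and satisfies (O1)–(O3), by the same arguments as before. We consider two cases.

[Case 1: $j\in C_{\bar q}$.] The complementary firms with unit loss at most $\mu$ have total capacity $n\sum_sF_s(\mu)+o(n)$, and $\sum_sF_s(\mu)<d$. By (O2), for large $n$ the set $D$ contains either one large firm or $\bar q$ small firms with unit losses above $\mu$. These form a set $U$ with $Q(U)=\bar q$ and $\tilde b(U)>\bar q\mu\ge\tilde b_j$, contradicting (O3).

[Case 2: $j\in C_1$.] Such an obstruction can occur only in the third phase. If there is one for infinitely many $n$, pass to limits $\pi$ and $\theta$ as in the previous proof. As there, $\sum_sF_s(\theta_s)\ge d$ and $P_1(\theta)\le\pi$. Hence $\theta_1\le\pi<\lambda$, which forces $\theta_{\bar q}>\lambda>\mu$.

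Each large firm has $\tilde b_i=\bar q\max\{u_i,\mu\}$. By (3), the large firms contribute to $\liminf\tilde b(D)/n$ at least
$$\int_0^{\theta_{\bar q}}\max\{u,\mu\}\,dF_{\bar q}(u)=\int_0^{\theta_{\bar q}}u\,dF_{\bar q}(u)+H_{\bar q}(\mu).$$
Estimate (10) therefore improves to $\liminf\tilde b(D)/n\ge L^*+A_1+H_{\bar q}(\mu)$. This contradicts (O1) and (11).

By Lemma 2, $\liminf\Gamma_{\rm pm}(C)/n\ge a+H_{\bar q}(\mu)$. Letting $\mu\uparrow\lambda$ and then $a\uparrow A_1$ completes the proof. $\square$
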